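# Which Adaptive Filters Can Be Diffused? A Passivity Criterion for Gains with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The diffusion least mean square (LMS) filter is stable whenever the sensors are jointly exciting, with no independence or stationarity assumptions. We ask which other filters have this property when each sensor computes its gain from its own regressors and only estimates are exchanged. We treat bounded, nondegenerate gains with finite or exponentially fading memory and at least three parameters. The networks are strongly connected and doubly stochastic, with self-loops. Three properties are shown to be equivalent: (a) a single sensor obeys the usual bound on accumulated prediction errors at all small step sizes; (b) the gain is strictly passive in some fixed Euclidean metric; (c) on every network, at small step sizes, the same bound holds and joint excitation implies exponential stability. Stability alone, at arbitrarily small step sizes on one network, already forces non-strict passivity. If one step size must serve all directed networks, the filter must be preconditioned LMS with a scalar variable step. Finally, on every network with at least two sensors, and with at least two parameters, the Kalman and forgetting-factor least squares gains diverge for some regressors that are persistently exciting at each sensor.

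## 1. INTRODUCTION

In a diffusion filter, each sensor averages its neighbors' estimates and corrects the average with its own measurement [2]. Chen, Liu and Guo [1] proved that normalized diffusion LMS is exponentially stable under a joint excitation condition, which allows correlated, non-stationary signals and may fail at every individual sensor. They asked how other distributed filters, including those based on Kalman filtering, could be analyzed.

The subsequent theory has treated one algorithm at a time. Xie and Guo [4], [5] weakened the excitation condition for diffusion and consensus LMS and studied its necessity. Compressed communication is treated in [6]. Least squares, Kalman and forgetting-factor filters are analyzed in [7]–[9], in versions where information matrices are exchanged along with the estimates.

Much less is known when only estimates are exchanged. For LMS with independent data, diffusion preserves the mean stability of the individual sensors [3]. On the other hand, Liu and Li [10] showed that diffusion can destabilize ordinary recursive least squares (RLS) even when every sensor converges alone. For a single sensor, many modifications of the LMS direction admit destabilizing inputs [11], [12], and passivity is a classical route to stability [13]. To our knowledge, no criterion is available that decides, for a general gain, whether the conclusion of [1] holds.

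This paper gives such a criterion for the class of regular gains defined in Section 2, in dimension at least three. Its main features are the following.

(i) The network problem reduces to a single-sensor inequality. One basic property of the stand-alone filter is equivalent to strict passivity, and it implies small-step stability under joint excitation on all networks of the class considered.

(ii) No Lyapunov function or gradient structure is assumed. Stability itself produces a Euclidean metric common to all sensors, through the Blaschke–Kakutani characterization of ellipsoids.

(iii) Cooperation imposes restrictions that a single sensor does not face. A second sensor rules out the large gains that least squares applies in weakly excited directions, and stability on all directed networks at one step size leaves only LMS directions.

We also show directly that the Kalman and forgetting-factor gains fail on every network with at least two sensors, already in dimension two.

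Section 2 states the results and Section 3 proves them. Section 4 gives examples, and Section 5 concludes.

**Notation.** A prime denotes transposition, $\otimes$ the Kronecker product, and $\|\cdot\|$ the Euclidean or induced norm. For $P>0$ we write $\|x\|_P^2=x'P^{-1}x$. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. The positive constants $C,c$ may change from line to line.

## 2. GENERAL DIFFUSION FILTERS & MAIN RESULTS

Sensors $i=1,\dots,N$ observe
$$y_k^i=(\varphi_k^i)'\theta_k+v_k^i,\qquad \varphi_k^i,\theta_k\in\mathbb R^M,\quad k\ge1. \tag{1}$$
Given weights $A=(a_{ij})$ and step sizes $\mu_i>0$, they run the diffusion form of the general tracking algorithm of [14]:
$$\vartheta_k^i=\sum_j a_{ij}\hat\theta_k^j,\qquad \hat\theta_{k+1}^i=\vartheta_k^i+\mu_iK_k^i\big(y_k^i-(\varphi_k^i)'\vartheta_k^i\big). \tag{2}$$
The gain $K_k^i$ is a function of $\varphi_1^i,\dots,\varphi_k^i$. In [1] it is $\varphi_k^i/(1+\|\varphi_k^i\|^2)$.

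Put $\psi=\varphi/\|\varphi\|$, with $\psi=0$ if $\varphi=0$, and put $g=\|\varphi\|K$. The homogeneous part of the equation for the errors $X_k^i=\hat\theta_k^i-\theta_k$ is
$$z_k^i=\sum_j a_{ij}X_k^j,\qquad \xi_k^i=(\psi_k^i)'z_k^i,\qquad X_{k+1}^i=z_k^i-\mu_ig_k^i\xi_k^i. \tag{3}$$
Thus $\xi_k^i$ is the normalized noise-free prediction error. Let $X_k$ stack the $X_k^i$, and write $X_n=\Phi(n,m)X_m$.

**Condition 2.1.** $A$ is doubly stochastic and irreducible, and $a_{ii}>0$ for all $i$.

Throughout, a *network* is a matrix satisfying this condition. This includes the undirected networks of [1] and the case $N=1$.

**Condition 2.2** (Joint excitation [1], [4]). The regressors are adapted to $\{\mathcal F_k\}$, and for some $h\ge1$ the variables
$$\lambda_r=\lambda_{\min}\{E[R_r\mid\mathcal F_{rh}]\},\qquad R_r=\frac1{2Nh}\sum_{i=1}^N\sum_{k=rh+1}^{(r+1)h}\frac{\varphi_k^i(\varphi_k^i)'}{1+\|\varphi_k^i\|^2},$$
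satisfy $E\prod_{r=s}^{t-1}(1-\lambda_r)\le C\lambda^{t-s}$ for all $t>s\ge0$, with $\lambda\in(0,1)$.

**Definition 2.1.** Equation (3) is *$L_p$-exponentially stable* if $E\|\Phi(n,m)\|^p\le C\varrho^{n-m}$ for all $n\ge m$ and some $\varrho\in(0,1)$. The filter is *cooperatively stable* if (3) is $L_2$-exponentially stable for all regressors satisfying Condition 2.2 with $h=1$.

Theorem 2.1 of [1] says exactly that diffusion LMS is cooperatively stable on undirected networks.

**Definition 2.2.** A *word* is a finite sequence $w=(\varphi_1,\dots,\varphi_n)$. A *gain law* is a Borel map $w\mapsto g(w)\in\mathbb R^M$ that is unaffected by leading zeros and vanishes if $\varphi_n=0$. A sensor using this law has $g_k=g(\varphi_1,\dots,\varphi_k)$.

Let $\Delta(w)=g(\varphi_1,\dots,\varphi_n)-g(\varphi_2,\dots,\varphi_n)$ be the effect of the oldest sample.

**Condition 2.3** (Regular law).

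1. $g$ is bounded.
2. On words of length one, $\inf_{\|\varphi\|=1}\varphi'g(\varphi)>0$.
3. There are $L\ge1$, $b>0$ and $\rho\in(0,1)$ such that, for $n\ge L$ and words $w,\tilde w$ of length $n+1$ with $\|\varphi_k\|=\|\tilde\varphi_k\|$ for all $k$,
$$\|\Delta(w)\|\le b\rho^n,\qquad \|\Delta(w)-\Delta(\tilde w)\|\le b\rho^n\max_k\|\psi_k-\tilde\psi_k\|.$$

Every law with finite memory satisfies item 3, however discontinuous it is.

**Definition 2.3.** For $P>0$ and a word $w$ of length $n$, let
$$q_w(x)=\sum_{k=1}^n(x'P^{-1}g_k)(\psi_k'x),\qquad r_w(x)=\sum_{k=1}^n(\psi_k'x)^2.$$
The law is *$P$-passive* if $q_w\ge0$ for all $w$. It is *strictly $P$-passive* if, for some $\eta>0$, $q_w\ge\eta r_w$ for all $w$.

This test uses one sensor and a constant vector $x$. It involves no error dynamics and no probability.

**Theorem 2.1.** Let $M\ge3$ and let $g$ be regular. The following are equivalent.

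(a) There are $\mu_0,C>0$ such that, for $N=1$, all $\mu\le\mu_0$ and all regressor sequences, $\mu\sum_k\xi_k^2\le C\|X_1\|^2$.

(b) The law is strictly $P$-passive for some $P>0$.

(c) There are $\mu^*,C>0$, depending only on the law, with the following property. On every network, if $\mu_i\le\mu^*a_{ii}$ for all $i$, then $\sum_{i,k}\mu_i(\xi_k^i)^2\le C\|X_1\|^2$ for all regressor sequences, and Condition 2.2 implies $L_p$-exponential stability for every $p\ge1$.

The implication (b)$\Rightarrow$(c) holds for every $M$.

**Remark 2.1.** Property (a) is the familiar square summability of normalized prediction errors [18], with the dependence on $\mu$ that normalized LMS has. Once it is known for one sensor, no separate network analysis is needed. Tracking bounds follow from (c) by Hölder's inequality: if $\mu_iK_k^iv_k^i$ and $\theta_{k+1}-\theta_k$ have $L_q$ norms at most $\sigma$, with $q>p$, then the limiting $L_p$ error is $O(\sigma)$.

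The next theorem assumes stability only.

**Theorem 2.2.** Let $M\ge3$ and let all laws be regular.

(i) Suppose that sensor $i$ uses the law $g^i$, and that the filter is cooperatively stable for one network and one choice of step sizes. Then there is $P>0$, unique up to scale, such that $g^i(\varphi)$ is a nonnegative multiple of $P\varphi$ for every $i$ and every word $\varphi$ of length one.

(ii) Suppose that all sensors use the same law $g$ and step size $\mu$. Assume cooperative stability either on one network for a sequence $\mu\to0$, or at one $\mu$ on the networks $\mathbf1\mathbf1'/N$ for a sequence $N\to\infty$. Then $g$ is $P$-passive for some $P>0$.

(iii) Conversely, if $g$ is $P$-passive, then the law $g_k+\eta P\psi_k$ has property (c) for every $\eta>0$.

**Remark 2.2.** Small-step cooperative stability is therefore decided, in the same way on all networks, except for laws that are passive but not strictly passive. Both outcomes occur among these. The law of [1] is one of them, because it barely reacts to very small regressors, and it is stable. The law $g_k=\psi_k+\psi_{k-1}$ is another, and it is not: with $N=M$ and $\varphi_k^i=(-1)^ke_i$, all gains vanish for $k\ge2$.

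The remaining results do not require small step sizes.

**Theorem 2.3.** In the setting of Theorem 2.2(i), let $N\ge2$, and let $c_0>0$ be a lower bound for $\mu_j\varphi'g^j(\varphi)$ over all $j$ and unit $\varphi$. For each $n$ there are $\delta_n,C_n>0$, depending only on $n,A,P,c_0$, with the following property. If $w$ has length $n$, $\|x\|=1$ and $a=\max_k|\psi_k'x|\le\delta_n$, then for every $i$
$$\mu_i\|g^i(w)\|\le C_n,\qquad \mu_i|x'P^{-1}g^i(w)|\le C_na.$$

**Remark 2.3.** In a direction excited with amplitude $a$, LMS has a gain of order $a$, whereas least squares has one of order $1/a$. Theorem 2.3 says that a cooperatively stable filter must behave like LMS in this respect. The constants do not depend on the bound or the memory of the law. No such statement holds for $N=1$ (Example 4.3).

**Theorem 2.4.** Let $M\ge3$, let $g$ be regular, and fix $\mu>0$. If the filter with this law and step size is cooperatively stable on every network, directed ones included, then there is $P>0$ such that
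$$\mu g(w)=c(w)\frac{P\psi_n}{\psi_n'P\psi_n},\qquad 0\le c(w)\le2, \tag{4}$$
for every word with $\varphi_n\ne0$. Conversely, (4) with $c(w)$ bounded away from $0$ and $2$ gives cooperative stability on every network.

Finally, consider (2) with $\mu_i=1$ and
$$K_k=\frac{\Sigma_k\varphi_k}{\nu+\varphi_k'\Sigma_k\varphi_k},\qquad \Sigma_{k+1}=\alpha^{-1}(\Sigma_k-K_k\varphi_k'\Sigma_k)+Q,\qquad\Sigma_1>0. \tag{5}$$
Each sensor uses either a Kalman gain ($\alpha=1$, $Q>0$, $\nu>0$) or a forgetting-factor gain ($0<\alpha=\nu<1$, $Q=0$), with its own tuning. These gains are not covered by Condition 2.3.

**Theorem 2.5.** Let $M\ge2$ and $N\ge2$. For every network and every tuning of (5), there are bounded random regressors and constants $\tau\in\mathbb N$, $c>0$, $\kappa>1$ such that:

1. each sensor is persistently exciting on every sample path, and satisfies Condition 2.2 by itself with $h=1$;
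2. $\|\Phi(r\tau+1,\tau+1)\|\ge c\kappa^r$ for all $r\ge1$, on every sample path.

**Remark 2.4.** Theorem 2.5 is the counterpart for tracking algorithms of the phenomenon found in [10]. Like the other negative results here, it concerns worst-case signals. It does not exclude good behavior on a particular class of inputs.

## 3. PROOFS OF THE MAIN RESULTS

Lemmas 3.1–3.4 serve the necessary conditions, and Lemmas 3.5–3.7 the sufficient ones.

**Lemma 3.1** (Blaschke–Kakutani [16]). If every subspace of a real normed space of finite dimension at least three is the range of a nonexpansive linear projection, then the norm comes from an inner product.

**Lemma 3.2.** Let $M\ge3$. Let $\mathcal S\ni I$ be a multiplicative semigroup of real $M\times M$ matrices with spectral radii at most one. Suppose that for each unit $\varphi$ it contains a matrix $I-t(\varphi)\varphi'$, where $t$ is bounded and $\inf\varphi't(\varphi)>0$. Then:

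1. all elements of $\mathcal S$ are nonexpansive in some norm;
2. every such norm has the form $\|\cdot\|_P$, and the directions of the $t(\varphi)$ determine $P$ up to scale;
3. if $I-t\varphi'\in\mathcal S$ and $\varphi\neq0$, then $t=cP\varphi/(\varphi'P\varphi)$ with $0\le c\le2$.

*Proof.* Suppose that $V$ is a nontrivial proper invariant subspace. If $\varphi$ is not orthogonal to $V$, then $t(\varphi)\in V$. Let such unit vectors tend to $\varphi_0\perp V$. Then $\varphi't(\varphi)=(\varphi-\varphi_0)'t(\varphi)\to0$, a contradiction.

Hence the algebra $\mathcal A$ spanned by $\mathcal S$ is irreducible, and so is its transpose. It contains $(Bt(\varphi))(\tilde B'\varphi)'$ for all $B,\tilde B\in\mathcal A$, that is, every matrix of rank one. So $\mathcal S$ contains a basis $\{B_l\}$ of the matrix space. Since $|\operatorname{tr}(SB_l)|\le M$ for all $S\in\mathcal S$, the semigroup is bounded. This is Burnside's trace argument. As in [17], the norm $\sup_{S\in\mathcal S}\|Sx\|$ proves item 1.

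Take any norm as in item 1. The matrix $I-t(\varphi)\varphi'$ fixes $\varphi^\perp$, and its remaining eigenvalue lies in $[-1,1)$. The Cesàro means of its powers therefore converge to a nonexpansive projection onto $\varphi^\perp$.

Now let $\Pi$ be a nonexpansive projection onto a subspace $V$, and let $V_1\subset V$ have codimension one. Let $\Pi_1$ be a nonexpansive projection onto the hyperplane $V_1\oplus\ker\Pi$. Then $\Pi\Pi_1$ is a nonexpansive projection onto $V_1$. By induction and Lemma 3.1, the norm is $\|\cdot\|_P$ for some $P>0$.

For item 3, take $x\perp\varphi$ and $\varphi'y=1$. Then $\|sx+y-t\|_P\le\|sx+y\|_P$ for all real $s$, which forces $x'P^{-1}t=0$. Thus $t=cP\varphi/(\varphi'P\varphi)$, and the eigenvalue $1-c$ lies in $[-1,1]$. Finally, two positive definite matrices that map every vector to parallel vectors are proportional. □

**Lemma 3.3.** If $H$ has spectral radius greater than one, there are $\varepsilon,c>0$ and $\kappa>1$ such that $\|H_r\cdots H_1\|\ge c\kappa^r$ whenever $\|H_s-H\|\le\varepsilon$ for all $s$.

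*Proof.* Split $x=x_++x_-$ according to the eigenvalues of modulus greater than one and at most one. In suitable norms, $|Hx_+|\ge\beta_+|x_+|$ and $|Hx_-|\le\beta_-|x_-|$, with $1<\beta_-<\beta_+$. For small $\varepsilon$, each $H_s$ preserves the cone $|x_-|\le|x_+|$ and multiplies $|x_+|$ there by at least $(\beta_-+\beta_+)/2$. □

We call a step with zero regressor *silent*. By Condition 2.3,
$$\|g(\tilde w,\underbrace{0,\dots,0}_{T},w)-g(w)\|\le C\rho^T\quad\text{for all words }\tilde w,w. \tag{6}$$

A *burst* $W$ assigns a word of the same length to every sensor. Let $\Phi_W$ be the transition matrix of (3) over the burst, with gains computed from an empty history, and put
$$\Gamma(W)=N^{-1}(\mathbf1'\otimes I)\Phi_W(\mathbf1\otimes I).$$
This matrix maps a common initial error $y$ to the mean final error. Since $A$ is doubly stochastic,
$$N\Gamma(W)y=Ny-\sum_{i,k}\mu_ig_k^i\xi_k^i. \tag{7}$$

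**Lemma 3.4.** Suppose that the filter is cooperatively stable.

(i) No deterministic regressors give $\|\Phi(r\tau+1,1)\|\ge c\kappa^r$ for all $r$, with $\tau\in\mathbb N$ and $\kappa>1$.

(ii) If $M\ge3$ and the laws are regular, there is $P>0$ such that every $\Gamma(W)$ is nonexpansive in $\|\cdot\|_P$.

*Proof.* (i) Suppose that such regressors exist. Independently at each time, with probability $\varepsilon$, replace all regressors by one uniformly chosen coordinate vector. Condition 2.2 then holds with $h=1$ and $\lambda_r\ge\varepsilon/(4M)$. The event that no replacement occurs gives
$$E\|\Phi(r\tau+1,1)\|^2\ge c^2\big((1-\varepsilon)^\tau\kappa^2\big)^r.$$
This diverges for small $\varepsilon$, a contradiction.

(ii) Suppose that $\Gamma=\Gamma(W_m)\cdots\Gamma(W_1)$ has spectral radius greater than one. Repeat these bursts periodically, with $T$ silent steps before and after each. As $T\to\infty$, the powers $A^T$ tend to $\mathbf1\mathbf1'/N$. By (6), the transition matrix over a period tends to $(\mathbf1\mathbf1'/N)\otimes\Gamma$, uniformly over the periods. Lemma 3.3 then contradicts (i).

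So the semigroup generated by $I$ and the $\Gamma(W)$ has spectral radii at most one. By (7) it contains $I-(\mu_1/N)g^1(\varphi)\varphi'$ for every unit $\varphi$, and Lemma 3.2 applies. □

In the next two lemmas, $f=P^{-1}g$.

**Lemma 3.5.** Let $g$ be regular and $P$-passive, and put $a_w(x)=\max_k|\psi_k'x|$. Then
$$|f(w)'x|\le C_na_w(x)\quad\text{for words of length at most }n, \tag{8}$$
$$|x'P^{-1}\Delta(w)|\le C\rho^na_w(x)\quad\text{for words of length }n+1>L. \tag{9}$$

*Proof.* We prove (8) by induction on $n$, and may assume $\psi_n\neq0$. Passivity and the induction hypothesis give
$$(f(w)'y)(\psi_n'y)\ge-Ca_w(y)^2\quad\text{for all }y.$$
For $n=1$ this follows from passivity alone. Take $s>a_w(x)$ and $y=x\pm2s\psi_n$. Then $\pm\psi_n'y\ge s$ and $a_w(y)\le3s$, so $\pm f(w)'y\ge-9Cs$. Hence $|f(w)'x|\le(9C+2\|f(w)\|)s$. Letting $s\downarrow a_w(x)$ proves (8).

For (9), let $\|x\|=1$. If $a_w(x)\ge1/2$, use the bound on $\|\Delta\|$. Otherwise replace each nonzero $\psi_k$ by its normalized projection on $x^\perp$, keeping $\|\varphi_k\|$. This moves $\psi_k$ by at most $2a_w(x)$. For the new word, $x'P^{-1}\Delta=0$ by (8). The Lipschitz bound in Condition 2.3 now gives (9). □

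Passivity tests constant vectors, but in a network the neighbors move a sensor's error at every step. The next lemma bridges this gap by freezing the vector on blocks, in the manner of Gårding's inequality.

**Lemma 3.6.** Let $g$ be regular and strictly $P$-passive with constant $\eta$. There is $C_*$ such that, for all regressors, all $m\le n$ and arbitrary vectors $z_m,\dots,z_n$,
$$\sum_{k=m}^n(f_k'z_k)\xi_k\ge\frac\eta2\sum_{k=m}^n\xi_k^2-C_*\sum_{k=m+1}^nd_k^2-C_*\|z_m\|^2, \tag{10}$$
where $\xi_k=\psi_k'z_k$ and $d_k=\|z_k-z_{k-1}\|$.

*Proof.* Erasing the samples before time $m$ changes $f_k$ by at most $C\rho^{k-m}$. Since $\|z_k\|^2\le2\|z_m\|^2+2(k-m)\sum_jd_j^2$, the effect on the left side is absorbed by the last two terms of (10).

We may therefore take zero regressors outside $[m,n]$, extend $z_k$ as a constant on each side, and sum over all integers. Put $\Xi^2=\sum\xi_k^2$ and $D^2=\sum d_k^2$.

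*Step 1: truncating the memory.* For $\ell\ge L$, let $\bar f_k$ be computed from the last $\ell$ samples only. Then
$$f_k-\bar f_k=\sum_{j\ge\ell}P^{-1}\Delta(\varphi_{k-j},\dots,\varphi_k).$$
Also $|\psi_{k-s}'z_k|\le|\xi_{k-s}|+d_{k-s+1}+\dots+d_k$. So (9) gives
$$|(f_k-\bar f_k)'z_k|\le C\sum_{j\ge\ell}\rho^j\sum_{s=0}^j(|\xi_{k-s}|+d_{k-s}).$$
Fix $\ell$ so that $C\sum_{j\ge\ell}(j+1)\rho^j\le\eta/8$. The Minkowski and Cauchy–Schwarz inequalities yield
$$\Big|\sum_k\big((f_k-\bar f_k)'z_k\big)\xi_k\Big|\le\frac\eta8\,\Xi(\Xi+D). \tag{11}$$
Taking $z_k$ constant in (11) shows that the forms $\bar q_w$ of the truncated law satisfy $\bar q_w\ge\frac78\eta r_w$ for all words.

*Step 2: freezing $z_k$.* Let $B\ge\ell$, and consider the integer intervals $J=(t,t+B]$, $J^-=(t-\ell,t]$ and $J^+=J^-\cup J$. We identify each interval with its word. For $k\in J$, the vector $\bar f_k$ depends only on samples in $J^+$. By Step 1 and (8), for every $x$,
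$$\sum_{J}(\bar f_k'x)(\psi_k'x)=\bar q_{J^+}(x)-\bar q_{J^-}(x)\ge\frac{7\eta}8\sum_J(\psi_k'x)^2-\bar C\sum_{J^-}(\psi_k'x)^2, \tag{12}$$
where $\bar C$ does not depend on $B$.

Take $x=z_t$, and let $\Xi_t^2$ and $D_t^2$ be the sums of $\xi_k^2$ and $d_k^2$ over $J^+$. On $J^+$ we have
$$\|z_k-x\|\le C_BD_t,\qquad |\psi_k'x|\le C_B(\Xi_t+D_t).$$
By (8), also $|\bar f_k'x|\le C_B(\Xi_t+D_t)$ on $J$. Replacing $x$ by $z_k$ in the $k$th terms of (12) therefore gives
$$\sum_J(\bar f_k'z_k)\xi_k\ge\frac{7\eta}8\sum_J\xi_k^2-\bar C\sum_{J^-}\xi_k^2-C_BD_t(\Xi_t+D_t).$$

Sum over all $t$ and divide by $B$. Each index belongs to $B$ intervals $J$, to $\ell$ intervals $J^-$, and to at most $2B$ intervals $J^+$. Thus
$$\sum_k(\bar f_k'z_k)\xi_k\ge\Big(\frac{7\eta}8-\frac{\bar C\ell}B\Big)\Xi^2-2C_BD(\Xi+D).$$
Choose $B$ with $\bar C\ell/B\le\eta/8$. Together with (11), this gives
$$\sum_k(f_k'z_k)\xi_k\ge\frac{5\eta}8\,\Xi^2-CD(\Xi+D),$$
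and Young's inequality completes the proof. □

The probabilistic step in the next lemma follows Guo [15].

**Lemma 3.7.** Let the gains $g_k^i$ be adapted and bounded, and put
$$U_k=\sum_{i,j}a_{ij}\|X_k^j-z_k^i\|^2+\sum_i\mu_i(\xi_k^i)^2.$$
Suppose that, with a deterministic $C$, every solution of (3) started at any time $m$ satisfies
$$\|X_{n+1}\|^2+\sum_{k=m}^nU_k\le C\|X_m\|^2,\qquad n\ge m. \tag{13}$$
Then Conditions 2.1 and 2.2 imply $L_p$-exponential stability for all $p\ge1$.

*Proof.* Fix $m$ and a deterministic unit vector $X_m$. For $t=rh+1\ge m$, put $\bar U_r=\sum_{k=t}^{t+h-1}U_k$. Write $X_t=\mathbf1\otimes\bar x+Y$, where $\bar x$ is the mean error.

By Condition 2.1, the first sum in $U_t$ is a nonnegative quadratic form that vanishes exactly when $Y=0$. Hence $\|Y\|^2\le C\bar U_r$. By (3), throughout the block we have $\|z_k^i-\bar x\|^2\le C\bar U_r$, and so $((\psi_k^i)'\bar x)^2\le C\bar U_r$. Consequently,
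$$\bar U_r\ge c\beta_r\|X_t\|^2,\qquad \beta_r=\frac{\|Y\|^2+N\bar x'R_r\bar x}{\|Y\|^2+N\|\bar x\|^2}\in[0,1],$$
where $\beta_r=1$ if $X_t=0$. The variable $\beta_r$ is $\mathcal F_{(r+1)h}$-measurable. Since $X_t$ is $\mathcal F_{rh}$-measurable, $E[\beta_r\mid\mathcal F_{rh}]\ge\lambda_r$.

Fix $T$ and put $W_s=\|X_{Th+1}\|^2+\sum_{r=s}^{T-1}\bar U_r$. By (13), $W_s\le C\|X_{sh+1}\|^2$. So for a constant $\delta\in(0,1)$,
$$W_{s+1}=W_s-\bar U_s\le(1-\delta\beta_s)W_s.$$
Let $s_0$ be the first $s$ with $sh+1\ge m$, and put
$$\Pi=\prod_{r=s_0}^{T-1}(1-\delta\beta_r),\qquad\Lambda=\prod_{r=s_0}^{T-1}(1-\delta\lambda_r).$$
Then $\|X_{Th+1}\|^2\le C\Pi$. Successive conditioning gives $E[\Pi/\Lambda]\le1$, and therefore $E\Pi\le E\sqrt\Pi\le(E\Lambda)^{1/2}$.

Since $\lambda_r\le1/2$, we have $1-\delta\lambda_r\le(1-\lambda_r)^{\delta/2}$. Jensen's inequality and Condition 2.2 show that $E\Lambda$ decays exponentially in $T-s_0$. By (13), an incomplete block costs only a constant factor. Summing over a basis of initial vectors proves the case $p=2$. The other cases follow because $\Phi$ is uniformly bounded. □

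**Proof of Theorem 2.1.**

*(b)$\Rightarrow$(c).* For stacked vectors write $\|X\|_P^2=\sum_i\|X^i\|_P^2$. Put $V_k^i=\sum_ja_{ij}\|X_k^j-z_k^i\|_P^2$. Double stochasticity and (3) give
$$\|X_{k+1}\|_P^2=\|X_k\|_P^2-\sum_i\Big[V_k^i+2\mu_i\big((f_k^i)'z_k^i\big)\xi_k^i-\mu_i^2\|g_k^i\|_P^2(\xi_k^i)^2\Big]. \tag{14}$$
The motion of $z_k^i$ is controlled by the same quantities:
$$\|z_k^i-z_{k-1}^i\|^2\le2\|z_k^i-X_k^i\|^2+2\|X_k^i-z_{k-1}^i\|^2\le C\Big(\frac{V_k^i}{a_{ii}}+\mu_i^2(\xi_{k-1}^i)^2\Big).$$
Sum (14) from $m$ to $n$ and apply Lemma 3.6 at each sensor. For $\mu_i\le\mu^*a_{ii}$ and $\mu^*\le1$, we obtain
$$\|X_{n+1}\|_P^2+(1-C\mu^*)\sum_{i,k}V_k^i+(\eta-C\mu^*)\sum_{i,k}\mu_i(\xi_k^i)^2\le(1+C\mu^*)\|X_m\|_P^2,$$
where $C$ depends only on the law and its matrix $P$. For small $\mu^*$ this gives (13) and the prediction error bound. Lemma 3.7 gives stability.

*(c)$\Rightarrow$(a).* Take $N=1$.

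*(a)$\Rightarrow$(b).* Let $N=1$ and $\mu\le\mu_0$. Starting from the error $y$, process finitely many words in succession, restarting the gain from an empty history at each word. Let $F(y)$ be the supremum of $\mu\sum\xi_k^2$ over all such choices.

By (6), a restart is a limit of long silences, so (a) gives $F(y)\le C\|y\|^2$. A single sample along $y$ gives $F(y)\ge\mu\|y\|^2$. Since $F$ is a supremum of nonnegative quadratic forms, $\sqrt F$ is a norm. By its definition, for every word $w$,
$$F(y)\ge\mu\sum_{k\in w}\xi_k^2+F(\Gamma(w)y). \tag{15}$$

Hence all $\Gamma(w)$ are nonexpansive in this norm. By Lemma 3.2, $F(y)=\kappa_\mu\|y\|_P^2$, where $P$ is determined by the directions $g(\varphi)$ and so does not depend on $\mu$. With the normalization $\|P\|=1$ we have $\kappa_\mu\le C$. Then (15) gives
$$\mu\sum_{k\in w}\xi_k^2\le C\big(\|y\|_P^2-\|\Gamma(w)y\|_P^2\big)=2C\mu q_w(y)+O(\mu^2).$$
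Dividing by $\mu$ and letting $\mu\to0$ yields $r_w(y)\le2Cq_w(y)$. □

**Proof of Theorem 2.2.**

(i) A single sample at sensor $i$ gives $\Gamma=I-(\mu_i/N)g^i(\varphi)\psi'$. Apply Lemmas 3.4 and 3.2.

(ii) By (i), the same $P$ serves along the whole sequence. Give the word $w$ to sensor 1, keep the others silent, and start from the common error $x$. In either limit, $\mu/N\to0$ and $z_k^1\to x$ for each $k$ in the word. By (7),
$$\|\Gamma x\|_P^2=\|x\|_P^2-\frac{2\mu}N\big(q_w(x)+o(1)\big).$$
Lemma 3.4 gives $q_w(x)\ge0$.

(iii) The modified law is regular, and its form is $q_w+\eta r_w$. Apply Theorem 2.1. □

**Proof of Theorem 2.3.** Multiply all errors by $P^{-1/2}$ and renormalize $x$. Every $\Gamma(W)$ is now nonexpansive in the Euclidean norm. For the word $w$, the correction matrices of sensor $i$ become $\gamma_ku_k'$, where
$$u_k=\frac{P^{1/2}\psi_k}{\|P^{1/2}\psi_k\|},\qquad\gamma_k=\mu_i\|P^{1/2}\psi_k\|P^{-1/2}g_k^i,$$
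and both vectors are zero if $\psi_k=0$. The quantities in the theorem change by factors bounded in terms of $P$. It suffices to prove $\|\gamma_n\|\le C$ and $|\gamma_n'x|\le Ca$ when $a=\max_k|u_k'x|$ is small.

For $n=1$, Lemma 3.2 gives $\gamma_1=cu_1$ with $0\le c\le2N$. Let $n\ge2$ and $u_n\ne0$, and assume the bounds for $k<n$.

Let $\Gamma$ correspond to giving $w$ to sensor $i$ alone. Starting from the common error $x$, the induction hypothesis gives $z_k^l=x+O(a)$ for all $l$ and $k\le n$. With $b=\gamma_n'x$, equation (7) yields
$$Nx'\Gamma x\ge N-C(a^2+a|b|). \tag{16}$$

Choose $j\ne i$ with $a_{ij}>0$. Let $Z$ be the matrix that maps the common initial error to $z_{n-1}^j$. By Theorem 2.2(i), for each unit $v$ there is a single sample at sensor $j$ whose correction matrix is $c_vvv'$, with $c_v\ge c_0$. Add this sample at time $n-1$. By (7), the new matrix $\Gamma_v$ satisfies
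$$N\Gamma_v=N\Gamma-c_v(I-a_{ij}\gamma_nu_n')vv'Z. \tag{17}$$

First take $v=(x+u_n)/\|x+u_n\|$. For small $a$, we have $u_n'v\ge1/2$ and $\|Z'v\|\ge v'Zx\ge1/2$. Since $\|\Gamma_v-\Gamma\|\le2$, equation (17) gives
$$\tfrac12a_{ij}\|\gamma_n\|\le1+4N/c_0.$$
This is the first bound.

Next put $p=x-a_{ij}bu_n$ and $z=Zx$. Both vectors are bounded. From $x'\Gamma_vx\le1$, (16) and (17),
$$-c_v(p'v)(v'z)\le C(a^2+a|b|).$$
The maximum of $-(p'v)(v'z)$ over unit $v$ is $(\|p\|\|z\|-p'z)/2$. Multiplying by the bounded factor $\|p\|\|z\|+p'z$, we obtain
$$\|p\|^2\|z\|^2-(p'z)^2\le C(a^2+a|b|).$$
The left side is the squared area of the parallelogram spanned by $p$ and $z$. Since $z=x+O(a)$, this area is at least $a_{ij}|b|\sqrt{1-a^2}-Ca$. Thus $b^2\le C(a^2+a|b|)$, and so $|b|\le Ca$. □

**Proof of Theorem 2.4.** For a word $w$ with last direction $\psi_n$, put $G(w)=I-\mu g(w)\psi_n'$. Suppose that a product $G(w_m)\cdots G(w_1)$ has spectral radius greater than one.

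Choose $N$ larger than the lengths of these words. Use first the cyclic permutation matrix $A_0$ as the weight matrix. Then $N$ error vectors circulate without mixing, and one of them is at sensor 1 exactly at the times divisible by $N$.

Give sensor 1 the words $w_1,\dots,w_m$ periodically. Precede each by at least $T$ zeros, and let each end at a time divisible by $N$. Keep the other sensors silent. The distinguished error vector meets only the last sample of each word. So, if the gains are computed from empty histories, the transition matrix $H$ over a period is block diagonal and has $G(w_m)\cdots G(w_1)$ as a block. It does not depend on $T$.

Let $\varepsilon$ be given by Lemma 3.3. By (6), for large $T$ the true transition matrices are within $\varepsilon/2$ of $H$. Now replace $A_0$ by $(1-s)A_0+sI$, which satisfies Condition 2.1. The gains are bounded and do not depend on the weights, so for small $s>0$ the transition matrices remain within $\varepsilon$ of $H$. This contradicts Lemma 3.4(i).

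Lemma 3.2 therefore applies to the semigroup generated by $I$ and the $G(w)$, and gives (4).

Conversely, under (4), a correction at a nonzero sample reduces $\|z\|_P^2$ by $c(2-c)\xi^2/(\psi'P\psi)$. Summing (14) gives (13), and Lemma 3.7 applies. □

**Proof of Theorem 2.5.** Recursion (5) is equivariant under linear changes of coordinates. If sensor 1 uses a Kalman gain, we may thus assume that its matrix $Q$ is $I$.

*The nominal signal.* To *present* a basis $\zeta_1,\dots,\zeta_M$ to a sensor means to give it the consecutive samples $\alpha^{j/2}\zeta_j$, $j=1,\dots,M$, while the others are silent. In each period, present to sensor 1 the two bases
$$(e_1,\ e_2+\sigma e_1,\ e_3,\dots,e_M),\qquad(e_2,\ e_1+\sigma e_2,\ e_3,\dots,e_M).$$
Then present one fixed basis to each other sensor, with $\zeta_j'Q\zeta_l=0$ for $j\ne l$. Put $T$ silent steps before and after each presentation, and let $\tau$ be the period.

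*The limiting gains.* Fix $\sigma$ and let $T\to\infty$.

For a Kalman sensor, $\Sigma\le CI$ after each presentation, whatever its earlier value. Indeed, $\Sigma$ is the least error covariance in the associated random walk model, and solving the last $M$ observation equations gives an estimator with bounded covariance. After $T_1\ge T$ silent steps, $\Sigma=T_1Q+O(1)$.

For a forgetting-factor sensor, $\Sigma_{k+1}^{-1}=\alpha\Sigma_k^{-1}+\varphi_k\varphi_k'$ is bounded. After a presentation it equals $\alpha^M\sum_j\zeta_j\zeta_j'+O(\alpha^T)$. Silence then multiplies $\Sigma$ by a scalar tending to infinity.

Hence, uniformly over the periods from the second on, $\Sigma$ at the start of a presentation is a diverging scalar times $\bar\Sigma+o(1)$. Here $\bar\Sigma$ is either $Q$ or $(\sum_j\zeta_j\zeta_j')^{-1}$, formed from the sensor's previous basis. The gains during the presentation converge to those of (5) started at $\bar\Sigma$ with $\nu=0$ and $Q=0$. The limiting denominators are positive because the samples are linearly independent.

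*The limiting period matrix.* Let $S_j$ be the limits of the matrices $K_j\varphi_j'$. At a sensor other than 1, the basis is orthogonal for $\bar\Sigma$. So $S_jS_l=0$ for $j\ne l$ and $\sum_jS_j=I$, and (7) gives $\Gamma=(1-1/N)I$.

At sensor 1, the first two coordinates decouple from the rest. For the first basis,
$$S_1=(e_1+\beta e_2)e_1',\qquad S_2=e_2(e_2+\sigma e_1)',$$
where $\beta=0$ for a Kalman gain and $\beta=-\sigma/(1+\sigma^2)$ for a forgetting-factor gain. On these two coordinates, (7) gives
$$N\Gamma=NI-S_1-S_2(I-a_{11}S_1)=(N-1)(I-se_2e_1'),\qquad s=\frac{(1-a_{11})(\sigma+\beta)}{N-1}.$$
The second basis gives the same matrix with $e_1$ and $e_2$ exchanged.

The transition matrix over a period therefore tends to $H=(\mathbf1\mathbf1'/N)\otimes\Gamma_*$, where $\Gamma_*$ has an invariant $2\times2$ block with trace
$$(1-1/N)^{N+1}(2+s^2).$$
Since $a_{11}<1$, we can fix $\sigma$ so that this trace exceeds $2$. Take $\varepsilon$ from Lemma 3.3. Then fix $T$ so that all period matrices after the first are within $\varepsilon/2$ of $H$.

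*Perturbation.* Change every regressor by at most $\delta$. For small $\delta$, the bounds used above persist: $\Sigma\le CI$ after a presentation in the Kalman case, and $\Sigma^{-1}\le CI$ in the other case. The convergence above was uniform over these compact sets of matrices. Starting from them in the preceding period, the gains of a period depend uniformly continuously on finitely many regressors. So for small $\delta$, all period matrices after the first are within $\varepsilon$ of $H$, and Lemma 3.3 gives item 2.

Take the perturbations independent and uniform in the ball of radius $\delta$. Each sensor still receives a uniformly nonsingular basis in every period. Its conditional information matrix at each step is at least $cI$. This proves item 1. □

## 4. EXAMPLES

The formulas below apply when $\varphi_k\ne0$. Except in Example 4.4, $M\ge3$.

**Example 4.1** (Filtered regressors). Let $g_k=\sum_{j\ge0}c_j\psi_{k-j}$, where $c_0>0$ and $c_j$ decays exponentially. This law is regular, and only multiples of $I$ can serve as $P$. Any finite real sequence is, up to scale, of the form $\psi_k'x$. By Parseval's identity, passivity is thus decided by
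$$m_*=\min_\omega\sum_jc_j\cos j\omega.$$
If $m_*>0$, the filter is cooperatively stable on every network for small step sizes. If $m_*<0$, then on every network it fails to be so for all sufficiently small common step sizes.

**Example 4.2** (Regularized least squares). Let
$$g_k=(\varepsilon I+\Omega_k)^{-1}\psi_k,\qquad\Omega_k=\sum_{j\ge0}\alpha^j\psi_{k-j}\psi_{k-j}',\qquad \Lambda=\frac1{1-\alpha},$$
with $0<\alpha<1$. The resolvent identity shows that this law is regular. We have $\varepsilon g_k=\psi_k-\Omega_kg_k$. Since $\psi_k\psi_k'\le\Omega_k\le\Lambda I$,
$$g_k'\Omega_kg_k\le\Big(\frac\Lambda{\varepsilon+\Lambda}\Big)^2.$$
Also $\sum_kx'\Omega_kx\le\Lambda r_w(x)$. With $P=I$, the Cauchy–Schwarz inequality gives
$$\varepsilon q_w\ge\Big(1-\frac{\Lambda^{3/2}}{\varepsilon+\Lambda}\Big)r_w.$$
So for $\varepsilon>\Lambda^{3/2}-\Lambda$, the filter has property (c) without any exchange of matrices.

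In contrast, for the word $(e_1,\sqrt{1-\varepsilon}\,e_1+\sqrt\varepsilon\,e_2)$ with $\varepsilon<1$,
$$e_2'g_2\ge\frac{\varepsilon^{-1/2}}{2+1/\alpha}.$$
By Theorem 2.3, for any fixed network with $N\ge2$ and any fixed step sizes, cooperative stability fails when $\varepsilon$ is small.

**Example 4.3** (One sensor is different). Let $N=1$, $\mu=1$ and $g_k=\psi_k$, with one exception. If $\varphi_{k-2}=0$, $\varphi_{k-1}\ne0$, and the component $u$ of $\psi_k$ orthogonal to $\psi_{k-1}$ has norm at least $\varepsilon$, let $g_k=u/\|u\|^2$.

The step before an exceptional one makes the error orthogonal to $\psi_{k-1}$. So every step after the initial one reduces $\|X\|^2$ by at least $\xi_k^2$, and Lemma 3.7 gives cooperative stability for every $\varepsilon>0$. Here $P=I$ and $c_0=1$, yet the gain reaches $1/\varepsilon$ in a direction excited with amplitude $\varepsilon$. Hence Theorem 2.3 needs $N\ge2$.

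**Example 4.4** (Two parameters are different). On $\mathbb R^2$, let $V(x)=x_1^2+x_2^2+(x_1^4+x_2^4)^{1/2}$. By the Hahn–Banach theorem, there is a projection $I-g\psi'$ onto $\psi^\perp$ that is nonexpansive in the norm $\sqrt V$. The vector $g$ is tangent to the curve $V=1$ where that curve meets $\psi^\perp$. This defines a regular memoryless law. Strong convexity gives
$$V(x-\mu g\psi'x)\le V(x)-\mu(1-\mu)(\psi'x)^2,\qquad0<\mu<1,$$
so (a) holds. If (b) held, $g$ would be parallel to $P\psi$ by (8), and the curve $V=1$ would be an ellipse, which it is not. Hence Theorem 2.1 needs $M\ge3$.

## 5. CONCLUDING REMARKS

For regular gains and at least three parameters, the small-step cooperative stability found in [1] for LMS is governed by passivity in one fixed metric. Strict passivity is sufficient, and it is equivalent to a standard property of a single sensor. Non-strict passivity is necessary. The Kalman and forgetting-factor gains are not cooperatively stable on any network with two or more sensors when used in (2), so some modification, such as the matrix exchange of [8], [9], is needed for a general guarantee.

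Three questions are left open. Which laws that are passive, but not strictly passive, are cooperatively stable? What is the criterion for two parameters, where non-Euclidean norms appear? And how does the criterion extend beyond (2), to filters that reuse past measurements or carry momentum?
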